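# Test-Data Piling in HDLSS Classification without Sample Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Ahn and Jung showed that, under heterogeneous spiked covariance models, independent test data projected onto a signal subspace concentrate on two parallel affine subspaces as the dimension grows. Their proof determines the limits of the sample eigenvalues and eigenvectors, separately for equal and unequal tail eigenvalues. We give a short proof that needs none of these limits. Once the population leading eigenspace is removed, a centered test observation is itself nearly a piling vector for the training data. Its projection onto the sample space is therefore nearly a multiple of the maximal data piling direction. One argument covers all spike strengths and tail configurations, and it applies to every subspace of the sample space that contains this direction.

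## 1. Introduction

In binary classification with more variables than observations, there are directions on which the training data take just one value per class. Ahn and Marron [1] studied the one that separates these two values most, the *maximal data piling* direction $w_{\rm MDP}$. Independent test data need not pile on it. Nevertheless, they have a rigid structure in the high-dimension, low-sample-size (HDLSS) regime [4], in which the dimension $p$ grows and the sample size $n$ stays fixed.

For two classes with a common spiked covariance, Chang, Ahn and Jung [3] found that suitably projected test data approach two parallel affine subspaces. A direction normal to both then gives a *second data piling*. The main theorem of Kim, Ahn and Jung [7, Theorem 3.1] establishes this geometry when the two covariances differ. It concerns a signal subspace spanned by $w_{\rm MDP}$ and certain sample eigenvectors, whose indices can be random.

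The proof in [7], the only one known to us, has four stages:

1. Find the random limit of the dual within-class scatter matrix (Lemmas G.1 and G.2 there).
2. Diagonalize the limit and order its eigenvalues, separately for equal and unequal tails (Lemmas B.1 and B.2).
3. Find the limiting inner products of the sample eigenvectors with the sample mean difference (Lemma G.3).
4. Compute the limiting training piling distance, and match the limiting coordinates of the test point with those of a point of the affine subspace.

### 1.1. Main Contributions

We replace these stages with a law of large numbers, whose limit is a deterministic diagonal matrix, and the evaluation of one inner product. The complete proof is in Appendices A.1 and A.2. It uses only second-moment bounds and elementary linear algebra.

The result is also somewhat stronger. It holds simultaneously for all subspaces between ${\rm span}(w_{\rm MDP})$ and the whole sample space, so the signal subspace need not be identified. It also dispenses with Assumptions 4 and 5 of [7], on the limiting angles of individual leading eigenvectors.

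The description in [7] of which sample eigenvectors carry the leading variation is a separate result. We neither use it nor reprove it.

### 1.2. Related Works

The probabilistic ingredient is classical. Lemma A.1 is a form of the geometric representation of Hall, Marron and Neeman [4], which Jung and Marron [5] obtained under $\rho$-mixing. Jung, Sen and Marron [6] split strongly spiked data into a random leading part and a deterministic remainder. We include a proof of the version we need.

Projecting away leading eigenspaces underlies the classifier of Aoshima and Yata [2] and the second piling directions of [3, 7]. Nakayama [8] studies support vector machines through the random limit of the unprojected Gram matrix, and notes that the tail noise makes this limit positive definite. Positivity plays a similar role here. Finally, the point of the affine subspace that we compare with the test observation is a finite-$p$ version of the one chosen in [7].

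What we add is the observation that the projected test vector nearly piles the training data. This is what makes the spectral analysis unnecessary.

### 1.3. Organization

Section 2 gives the model. Section 3 explains the idea, and states the main theorem and two complements. All proofs are in Appendix A.

## 2. Heterogeneous Covariance Models

We use the model of [7]. Class $k\in\{1,2\}$ has an absolutely continuous distribution on $\mathbb R^p$ with mean $\mu_{(k)}$. Its covariance matrix has eigenvalues $\lambda_{k,1}\ge\dots\ge\lambda_{k,p}$ and orthonormal eigenvectors $u_{k,1},\dots,u_{k,p}$. An observation from class $k$ can thus be written as
$$
X=\mu_{(k)}+\sum_{l=1}^p\lambda_{k,l}^{1/2}z_l\,u_{k,l},\tag{1}
$$
where the scores $z_l$ are uncorrelated, with mean zero and variance one. All limits are taken as $p\to\infty$.

**Assumption 1.** The vector $\mu=\mu_{(1)}-\mu_{(2)}$ satisfies $p^{-1/2}\|\mu\|\to\delta>0$.

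**Assumption 2.** There are fixed integers $m_k\ge0$ and constants $\beta_k\in[0,1]$ and $\sigma_{k,l},\tau_{k,l}>0$ such that
$$
\lambda_{k,l}=\sigma_{k,l}^2p^{\beta_k}+\tau_{k,l}^2\quad(l\le m_k),\qquad \lambda_{k,l}=\tau_{k,l}^2\quad(l>m_k).
$$
Moreover, $\tau_{k,l}^2\le M$ for a constant $M$, and $p^{-1}\sum_{l\le p}\tau_{k,l}^2\to\tau_k^2>0$.

**Assumption 3.** In each class, the scores are the first $p$ terms of an infinite sequence that satisfies $\mathbb Ez_l^4\le K<\infty$ and has a $\rho$-mixing rearrangement.

Here a sequence $(\xi_l)$ is $\rho$-mixing if there are numbers $\rho(h)\to0$ such that, for every $l$, square-integrable functions of $(\xi_j)_{j\le l}$ and of $(\xi_j)_{j\ge l+h}$ have correlation at most $\rho(h)$ in absolute value.

The *common leading eigenspace* $\mathcal U$ is spanned by the vectors $u_{k,l}$, $l\le m_k$, of the classes with $\beta_k=1$. As in [7], its dimension $m$ is fixed, and its angle with $\mu$ tends to some $\varphi\in(0,\pi/2]$, with $\varphi=\pi/2$ when $m=0$. Write $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$, and put
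$$
Q=I-P_{\mathcal U},\qquad \Delta=\lim p^{-1}\|Q\mu\|^2=(1-\cos^2\varphi)\delta^2>0 .
$$

The training observations $X_1,\dots,X_n$ are independent, and $X_i$ belongs to class $k_i$. The class sizes $n_1,n_2\ge1$ are fixed, and $\eta_k=n_k/n$. Let $\bar X_1,\bar X_2$ be the class means and $\bar X$ the overall mean. The *sample space* is
$$
\mathcal S_{\mathcal X}={\rm span}\{X_i-\bar X: i\le n\}=\Big\{\sum_{i=1}^n a_iX_i:\ \sum_{i=1}^n a_i=0\Big\}.
$$

We take $p\ge n$, so that the training points are affinely independent almost surely. The within-class scatter matrix $S_W=\sum_i(X_i-\bar X_{k_i})(X_i-\bar X_{k_i})^\top$ then has rank $n-2$. Let $\hat u_1,\dots,\hat u_{n-2}$ be the eigenvectors of its nonzero eigenvalues, in decreasing order.

The direction $w=w_{\rm MDP}\in\mathcal S_{\mathcal X}$ is the normalized projection of $\bar X_1-\bar X_2$ onto the null space of $S_W$. Hence
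$$
w^\top X_i=w^\top\bar X_{k_i}\quad(i\le n),\qquad \kappa_{\rm MDP}:=p^{-1/2}w^\top(\bar X_1-\bar X_2)>0.\tag{2}
$$

## 3. Data Piling of Independent Test Data

Fix $k\in\{1,2\}$, and let $Y$ be an observation from class $k$, independent of the training data. All probabilities are thus conditional on the class of $Y$. Set $c_1=\eta_2$, $c_2=-\eta_1$, and
$$
y=\frac{Y-\bar X}{\sqrt p},\qquad \nu_k=\frac1{\kappa_{\rm MDP}}\Big(c_k\Delta-\frac{\tau_1^2-\tau_2^2}{n}\Big).
$$

### 3.1. Illustration of the Argument

Write $X_{n+1}=Y$ and $k_{n+1}=k$, and define
$$
b=p^{-1/2}Q\mu,\qquad e_i=p^{-1/2}Q(X_i-\mu_{(k_i)})\quad(1\le i\le n+1).
$$
Since $\mu_{(k)}-\eta_1\mu_{(1)}-\eta_2\mu_{(2)}=c_k\mu$, we have the identity
$$
Qy=c_kb-\frac1n\sum_{i=1}^ne_i+e_{n+1}.\tag{3}
$$

The projection $Q$ removes the strong spikes, so $b,e_1,\dots,e_{n+1}$ are nearly orthogonal, with $\|b\|^2\approx\Delta$ and $\|e_i\|^2\approx\tau_{k_i}^2$. Suppose for illustration that these relations were exact. Then (3) would give, for $i\le n$,
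$$
p^{-1/2}(Qy)^\top(X_i-\mu_{(2)})=\begin{cases}c_k\Delta-\tau_1^2/n,&k_i=1,\\ -\tau_2^2/n,&k_i=2.\end{cases}
$$
The training data would therefore pile on $Qy$, with gap $\kappa_{\rm MDP}\nu_k$. The only vector of $\mathcal S_{\mathcal X}$ on which they pile with this gap is $\nu_kw$, so $P_{\mathcal S_{\mathcal X}}Qy$ would equal $\nu_kw$. Our proof is this calculation with the error term retained.

### 3.2. Main Theorem

For a subspace $\mathcal S$, write $Y_{\mathcal S}=p^{-1/2}P_{\mathcal S}Y$ and $\bar X_{\mathcal S}=p^{-1/2}P_{\mathcal S}\bar X$. Define the parallel affine subspaces
$$
\mathcal L_k(\mathcal S)=\{P_{\mathcal S}u+\nu_kw+\bar X_{\mathcal S}:\ u\in\mathcal U\},\qquad k=1,2.
$$

**Theorem 3.1.** *Under Assumptions 1–3,*
$$
R:=\|P_{\mathcal S_{\mathcal X}}(Qy-\nu_kw)\|\xrightarrow{P}0 .
$$
*Moreover, for every subspace $\mathcal S$ with $w\in\mathcal S\subseteq\mathcal S_{\mathcal X}$, the distance from $Y_{\mathcal S}$ to $\mathcal L_k(\mathcal S)$ is at most $R$. In particular, for any random choice of such a subspace and any $\epsilon>0$,*
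$$
\lim_{p\to\infty}\mathbb P\Big(\inf_{a\in\mathcal L_k(\mathcal S)}\|Y_{\mathcal S}-a\|>\epsilon\Big)=0 .
$$

Theorem 3.1 of [7] is the last assertion, with the same $\nu_k$ and $\mathcal L_k$, for
$$
\mathcal S=\mathcal S_{\mathcal D}:={\rm span}(\{\hat u_i\}_{i\in\mathcal D},w)
$$
and the following index sets.

- **Weak spikes** ($m=0$): $\mathcal D=\emptyset$.
- **Strong spikes, $\tau_1=\tau_2$:** $\mathcal D=\{1,\dots,m\}$.
- **Strong spikes, $\tau_1>\tau_2$:** $\mathcal D=\{1,\dots,k_0\}\cup\{k_0+n_1-m_1,\dots,n_1+m_2-1\}$, where $k_0$ is a random integer determined by the leading training scores.

Whatever $\mathcal D$ is, $w\in\mathcal S_{\mathcal D}\subseteq\mathcal S_{\mathcal X}$. All three cases therefore follow, as does the variant with one strongly and one weakly spiked class in [7, Appendix F].

### 3.3. Two Complements

Neither of the next two statements is needed for Theorem 3.1. The first shows that the two affine subspaces are distinct for each finite $p$. It applies to the index sets above, which all have at least $m$ elements.

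**Proposition 3.2.** *Almost surely, for every $\mathcal D\subseteq\{1,\dots,n-2\}$ with $|\mathcal D|\ge m$, the affine subspaces $\mathcal L_1(\mathcal S_{\mathcal D})$ and $\mathcal L_2(\mathcal S_{\mathcal D})$ are disjoint and have dimension $m$.*

The second locates the test piles; compare [7, Theorems 4.1 and 4.4].

**Corollary 3.3.** *Under Assumptions 1–3, let $v\in\mathcal S_{\mathcal X}$ be a random unit vector with $\|P_{\mathcal U}v\|\xrightarrow{P}0$. Then*
$$
p^{-1/2}v^\top(Y-\bar X)-\nu_k\,v^\top w\xrightarrow{P}0 .
$$

The two pile locations differ by $\Delta|v^\top w|/\kappa_{\rm MDP}$. Over unit vectors of $\mathcal S\cap\mathcal U^\perp$, this is largest in the direction of the projection of $w$ onto that space. That projection is the second maximal data piling direction of [7].

## Appendix A. Proofs of Main Results

### A.1. Preliminary Lemma

Define
$$
F=[\,b,e_1,\dots,e_{n+1}],\qquad G={\rm diag}(\Delta,\tau_{k_1}^2,\dots,\tau_{k_{n+1}}^2),\qquad \omega=\|F^\top F-G\|_{\rm op}.
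$$

**Lemma A.1.** *Under Assumptions 1–3, $\omega\xrightarrow{P}0$.*

*Proof.* The matrices $F^\top F$ and $G$ have fixed size, so entrywise convergence suffices. By definition, $\|b\|^2\to\Delta$.

Write $p^{-1/2}(X_i-\mu_{(k_i)})=\ell_i+t_i$, where $\ell_i$ collects the terms $l\le m_{k_i}$ of (1) and $t_i$ collects the rest. Then $\mathbb E\,t_it_i^\top\preceq(M/p)I$, which gives $\mathbb E\|t_i\|^2\le M$ and $\mathbb E\|P_{\mathcal U}t_i\|^2\le mM/p$. Also $Q\ell_i=0$ if $\beta_{k_i}=1$, and $\mathbb E\|\ell_i\|^2\to0$ otherwise. Hence
$$
\|e_i-t_i\|=\|Q\ell_i-P_{\mathcal U}t_i\|\xrightarrow{P}0,
$$
and we may replace each $e_i$ by $t_i$.

For the off-diagonal entries, let $x$ be $b$ or some $t_j$ with $j\ne i$. By independence,
$$
\mathbb E(x^\top t_i)^2\le (M/p)\,\mathbb E\|x\|^2\to0 .
$$

The diagonal entry $\|t_i\|^2=p^{-1}\sum_{m_{k_i}<l\le p}\tau_{k_i,l}^2z_l^2$ has mean tending to $\tau_{k_i}^2$. Fix $h\ge1$. For each $l$, all but at most $2h$ indices $l'$ lie at least $h$ places from $l$ in the mixing rearrangement. For these, $|{\rm Cov}(z_l^2,z_{l'}^2)|\le K\rho(h)$, and for the others the bound is $K$. Thus
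$$
{\rm Var}(\|t_i\|^2)\le M^2K\{2h/p+\rho(h)\}.
$$
Letting $p\to\infty$ and then $h\to\infty$ shows that the variance tends to zero. Chebyshev's inequality completes the proof. ∎

### A.2. Proof of Theorem 3.1

Take any $v\in\mathcal S_{\mathcal X}$ and write $v=p^{-1/2}\sum_{i\le n}a_iX_i$ with $\sum_i a_i=0$. Let $s$ be the sum of the $a_i$ over class 1, so that their sum over class 2 is $-s$. By (2) and (3),
$$
v^\top w=s\,\kappa_{\rm MDP},\qquad Qv=F\alpha,\qquad Qy=F\gamma,
$$
where
$$
\alpha=(s,a_1,\dots,a_n,0)^\top,\qquad\gamma=(c_k,-\tfrac1n,\dots,-\tfrac1n,1)^\top .
$$
Since $G$ is diagonal,
$$
\alpha^\top G\gamma=s\Big(c_k\Delta-\frac{\tau_1^2-\tau_2^2}n\Big)=\nu_k\,v^\top w .
$$
Subtracting this from $v^\top Qy=(Qv)^\top Qy=\alpha^\top F^\top F\gamma$ gives
$$
v^\top(Qy-\nu_kw)=\alpha^\top(F^\top F-G)\gamma.\tag{4}
$$

Let $g=\min(\Delta,\tau_1^2,\tau_2^2)>0$. On the event $\{\omega\le g/2\}$,
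$$
\|v\|^2\ge\|Qv\|^2=\alpha^\top F^\top F\alpha\ge \tfrac g2\|\alpha\|^2 .
$$
Also $\|\gamma\|^2=c_k^2+1/n+1\le2$, because $|c_k|\le1-1/n$. Taking the supremum of (4) over unit vectors $v\in\mathcal S_{\mathcal X}$, we obtain
$$
R\le 2\omega/\sqrt g\qquad\text{whenever }\omega\le g/2.\tag{5}
$$
Lemma A.1 now gives $R\xrightarrow{P}0$.

Finally, let $w\in\mathcal S\subseteq\mathcal S_{\mathcal X}$. The point $a=P_{\mathcal S}P_{\mathcal U}y+\nu_kw+\bar X_{\mathcal S}$ lies in $\mathcal L_k(\mathcal S)$, and
$$
\|Y_{\mathcal S}-a\|=\|P_{\mathcal S}(Qy-\nu_kw)\|\le R.\qquad∎
$$

### A.3. Proof of Proposition 3.2

We claim that, almost surely, no nonzero $u\in\mathcal U$ is orthogonal to $m$ of the vectors $\hat u_i$. The training data have a joint density, so it is enough to check this when the $X_i$ are independent standard Gaussian vectors. In that case $S_W$ is a rotation-invariant Wishart matrix, whose nonzero eigenvalues are almost surely distinct. The span of any $m$ prescribed $\hat u_i$ is then a uniformly distributed $m$-dimensional subspace. Its orthogonal complement almost surely meets the fixed $m$-dimensional space $\mathcal U$ only in $0$. There are finitely many index sets, so the claim follows.

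If $u\in\mathcal U$ and $P_{\mathcal S_{\mathcal D}}u\in{\rm span}(w)$, then $u\perp\hat u_i$ for all $i\in\mathcal D$, and hence $u=0$. Thus $P_{\mathcal S_{\mathcal D}}\mathcal U$ has dimension $m$ and does not contain $w$. Since $\nu_1-\nu_2=\Delta/\kappa_{\rm MDP}\neq0$, the two translates are disjoint. ∎

### A.4. Proof of Corollary 3.3

Assumptions 1 and 2 give $\mathbb E\|y\|^2=O(1)$. Splitting $y=P_{\mathcal U}y+Qy$ and applying Theorem 3.1,
$$
|v^\top y-\nu_kv^\top w|\le\|P_{\mathcal U}v\|\,\|y\|+R\xrightarrow{P}0.\qquad∎
$$
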